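# A Short Proof of the Bound for Redundancy-Aware Top-K Patterns under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short list of mined patterns is most useful when its members are significant and do not repeat one another. Xin, Cheng, Yan and Han formalized this goal as the *MMS* (Maximal Marginal Significance) problem. When the pattern distance satisfies the triangle inequality, their algorithm finds $k$ patterns whose score is within a factor $6+10k/B+\log_2 k$ of the optimum, where $B$ is the resolution of its binary search.

This paper gives a simpler, self-contained proof of that theorem, with the same algorithm, assumptions and constants. The original proof groups the optimal patterns and pairs them off in rounds. We replace this construction by one induction, which cuts a tree halfway between two points. A separate example shows that the logarithmic order of the bound cannot be improved for this algorithm.

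**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications - Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Pattern Extraction, Marginal Significance, Performance Bound

## 1. INTRODUCTION

Pattern mining usually returns far more patterns than an application can use, and the highest-scoring ones are often near copies of each other. A storage system gains little from ten rules that prefetch the same block on the same occasions. A reader gains little from ten variants of one document theme.

Xin, Cheng, Yan and Han [9] therefore score a pattern set by its total significance minus the weight of a maximum spanning tree of its pairwise redundancies. Maximizing this score over sets of $k$ patterns is the *MMS* problem. Their main theorem (Theorem 2 of [9]) states that, under the triangle inequality, their Algorithm 2 has performance bound $6+10k/B+\log k$. Logarithms are to base 2 throughout, as in their halving argument.

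To prove such a bound, one starts from a spanning tree on the returned patterns and builds a cheap spanning tree on the optimal patterns. The proof sketched in [9] groups the optimal patterns and builds a star in each group. It then joins the groups in rounds. Each round decomposes the first tree into paths, pairs the surviving groups along these paths, and drops one member of every pair. The errors of all the rounds are then summed. Since edge weights are asymmetric, the argument also relies on two directed triangle inequalities, which are checked by cases on the order of three significance values.

Our tree on the optimal patterns has a one-line description: *list the patterns by decreasing significance and attach each to its best predecessor*. Two observations bound its weight.

1. The asymmetry is handled, without case analysis, by looking at the least significant pattern on a path.
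2. The logarithm comes from cutting a tree at a midpoint and applying $(k_1+k_2)^2\ge 4k_1k_2$.

No groups, stars, path decompositions or rounds are needed. We keep the covering lemma of [9] and reprove it in a few lines. No outside result is used in the proofs.

Section 2 fixes the notation and Section 3 recalls the algorithm. Section 4 states the lemmas and the theorem, followed by the lower-bound example. Sections 5 and 6 discuss earlier work and conclude. The Appendix contains the complete proof of the theorem.

## 2. PROBLEM FORMULATION

We recall the model of [9], first for pairs of patterns and then for sets.

### 2.1 Significance and Redundancy

Let $\mathcal P$ be a finite set of patterns and let $1\le k\le|\mathcal P|$. Each pattern $p$ has a *significance* $S(p)\ge0$. We write $s=\max_p S(p)$ and assume $s>0$, since otherwise every score is zero.

The *distance* $D:\mathcal P\times\mathcal P\to[0,1]$ is symmetric and has $D(p,p)=0$. **Throughout the paper, $D$ satisfies the triangle inequality.** Distinct patterns may be at distance zero.

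**Definition 1.** *(Redundancy and Relative Significance) The redundancy of $p$ and $q$ is $R(p,q)=(1-D(p,q))\min(S(p),S(q))$. The significance of $p$ relative to $q$ is $S(p|q)=S(p)-R(p,q)$.*

Put $\delta(p,q)=D(p,q)\min(S(p),S(q))$ and $x^+=\max(x,0)$. Then

$$S(p|q)=(S(p)-S(q))^+ +\delta(p,q). \tag{1}$$

In particular, $S(p|q)=\delta(p,q)=S(p)D(p,q)$ when $S(p)\le S(q)$.

### 2.2 Evaluating k Patterns

**Definition 2.** *(Maximal Marginal Significance) For a nonempty set $X\subseteq\mathcal P$, let*

$$G_{ms}(X)=\sum_{p\in X}S(p)-\max_\tau\sum_{\{p,q\}\in\tau}R(p,q),$$

*where $\tau$ ranges over the spanning trees on $X$. The MMS problem asks for a set of $k$ patterns with the largest value of $G_{ms}$.*

Choose any root $\rho\in X$. In a tree rooted at $\rho$, give the edge between a parent $u$ and its child $v$ the length $S(v|u)$, and let $w(\tau)$ be the total length. Every pattern except $\rho$ is a child exactly once, so

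$$G_{ms}(X)=S(\rho)+\min_\tau w(\tau). \tag{2}$$

We write $d_\tau(a,b)$ for the sum of the edge lengths on the path between $a$ and $b$ in $\tau$. Each edge has one fixed length, so $d_\tau$ is symmetric.

## 3. THE METHOD FOR MMS

We restate Algorithm 2 of [9], following Section 4.3 of that paper. Fix a positive integer $B$ and let $\epsilon=s/B$. Let $\overline{S(q|p)}$ denote $S(q|p)$ rounded down to a multiple of $\epsilon$.

A *scan* with threshold $\theta$ repeats the following step until no pattern remains. A most significant remaining pattern $p$ becomes a *$\theta$-center*. Its *$\theta$-circle* consists of $p$ and all remaining $q$ with $\overline{S(q|p)}\le\theta$, and this circle is removed. Let $k_\theta$ be the number of centers. As in [9], at $\theta=0$ every pattern counts as its own center. Thus $k_0=|\mathcal P|$ and $k_s=1$.

**The algorithm.**

1. Start with $t=0$ and $T=s$. While $T-t>\epsilon$, scan with $\theta=(t+T)/2$, and set $t=\theta$ if $k_\theta\ge k$ and $T=\theta$ otherwise.
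2. From each $T$-circle that contains a $t$-center, select a most significant such $t$-center.
3. Add the most significant unselected $t$-centers until $k$ patterns are selected. Return this set, $\mathcal P^k$.

Steps 2 and 3 are possible because the search maintains $k_T\le k\le k_t$. One may also stop when a scan yields exactly $k$ centers and return those centers. This is the case $t=T$, which the proof of Theorem 1 covers as well.

Rounding lowers a value by less than $\epsilon$. By (1), every scan therefore has two properties.

- **(A)** If $q$ is in the $\theta$-circle of $p$, then $S(q)\le S(p)$ and $S(q)D(q,p)\le\theta+\epsilon$.
- **(B)** Distinct $\theta$-centers $p,p'$ satisfy $\delta(p,p')\ge\theta$.

## 4. A SIMPLER ANALYSIS FOR MMS

### 4.1 The Performance Bound

The plan is to move each optimal pattern to a nearby returned pattern, and then to measure all distances inside the tree on $\mathcal P^k$. The first step is the covering property of [9].

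**Lemma 1.** *For every $q\in\mathcal P$ there is $p\in\mathcal P^k$ with $S(p)\ge S(q)$ and $S(q)D(q,p)\le 3t+5\epsilon$.*

The function $\delta$ need not satisfy the triangle inequality, because a detour through an insignificant pattern is cheap. In a rooted tree, however, such a detour must also pay to climb back, through the first term of (1). The climb cancels the saving.

**Lemma 2.** *In a rooted tree $\tau$ of patterns, with the edge lengths of Section 2.2, any two nodes satisfy $\delta(a,b)\le d_\tau(a,b)$.*

What remains is a fact about ordinary trees.

**Lemma 3.** *Let $\tau$ be a tree with nonnegative edge lengths of total $W$. For any nodes $x_1,\dots,x_k$, not necessarily distinct,*

$$\sum_{j=2}^k\min_{i<j}d_\tau(x_i,x_j)\le W\log k.$$

Together the three lemmas give the main theorem of [9].

**Theorem 1.** *Suppose that $D$ satisfies the triangle inequality. If $\mathcal P^k$ is the output of the algorithm and $\mathcal O^k$ is an optimal set of $k$ patterns, then*

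$$G_{ms}(\mathcal O^k)\le\Big(6+\frac{10k}{B}+\log k\Big)\,G_{ms}(\mathcal P^k).$$

All four proofs are in the Appendix. The last one in fact yields the slightly smaller factor $\max\{1+10k/B,\ 6+\log k\}$.

### 4.2 Worst-Case Performance

One might hope that a still simpler argument gives a constant bound. The following example rules this out. It plays no part in the proof of Theorem 1.

**Example 1.** Let $k=2^m$ with $m\ge2$, and let $B$ be arbitrary. Consider the positions $y=i/k$ for $0\le i<k$. The *level* of $y$ is the least $\ell\ge0$ for which $2^\ell y$ is an integer. Put $\eta=1/(2m+2)$. At each position $y$ of level $\ell$, place two patterns $a_y$ and $b_y$ with

$$S(a_y)=1,\qquad S(b_y)=1-(\ell+1)\eta\in[\tfrac12,1).$$

The distance between two patterns is the absolute difference of their positions.

The algorithm returns the $k$ patterns $a_y$. Indeed, a scan with positive threshold removes $b_y$ no later than $a_y$, so all its centers have significance 1. This settles the case $t>0$. If $t=0$, then every pattern is a $t$-center and $T>0$, so Steps 2 and 3 again select only patterns of significance 1. Joining consecutive positions gives $G_{ms}(\mathcal P^k)<2$.

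Now take any spanning tree on the $k$ patterns $b_y$, rooted at $b_0$. Consider a pattern of level $\ell$, where $2^\ell\ge m+1$.

- If its parent has level at most $\ell$, their distance is at least $2^{-\ell}$. The edge then has length at least $2^{-\ell-1}$.
- Otherwise the parent is less significant by at least $\eta$. By (1), the edge has length at least $\eta\ge2^{-\ell-1}$.

Level $\ell$ has $2^{\ell-1}$ positions, so it contributes at least $1/4$. There are $m-\lfloor\log m\rfloor$ such levels. By (2),

$$\frac{G_{ms}(\mathcal O^k)}{G_{ms}(\mathcal P^k)}\ge\frac{\log k-\log\log k}{8}.\qquad\blacksquare$$

## 5. RELATED WORK

The closest work is [9], which contains the only earlier proof of Theorem 1 known to us. The model, the algorithm and the rooted form (2) come from that paper. So does Lemma 1, together with the three-step chain that proves it. Lemma 2 could also be derived from the two directed triangle inequalities of [9], which our direct proof replaces. Attaching each item to its best predecessor is the maximal marginal relevance rule of Carbonell and Goldstein [2], and [9] notes that the resulting score bounds $G_{ms}$ from above.

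The inequality in Lemma 3 is essentially classical. Up to rounding of the logarithm, it is the tree case of the bound of Imase and Waxman [6] for greedy online Steiner trees. That bound is closely related to the analysis of traveling salesman heuristics by Rosenkrantz, Stearns and Lewis [8]. Short packing proofs of an $O(\log k)$ bound are also known; see Alon and Azar [1]. Packing along an Euler tour, as used recently by Gholami et al. [4], gives $2W\ln k\approx1.39\,W\log k$, which is too large for Theorem 1. The midpoint induction gives coefficient 1 with no rounding. Its final estimate is the familiar divide-and-conquer device of charging a split to the smaller part. We have not seen this proof of Lemma 3 elsewhere, but we claim no novelty for the inequality.

When all significances are equal, *MMS* becomes the Remote-MST problem. For metric instances of that problem, Halldórsson, Iwano, Katoh and Tokuyama [5] showed that a greedy algorithm has ratio 4. Dasgupta, Kumar and Ravi [3] and Qian, Liu and Zhou [7] use nearest-predecessor sums as a proxy for spanning-tree diversity, losing a logarithmic factor. Their objective adds a quality term to a diversity term, whereas in *MMS* significance enters the edge weights.

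## 6. CONCLUSIONS

Under the triangle inequality, the performance bound of Xin, Cheng, Yan and Han follows from a covering property, a path inequality and a midpoint induction. Example 1 shows that its logarithmic order is correct for their algorithm when $B\ge k$. The example does not exclude a constant bound for a different algorithm, a question we have not addressed.

## 7. APPENDIX

**Proof of Lemma 1.** Let $q$ lie in the $t$-circle of $u$, and let $u$ lie in the $T$-circle of $v$. From the latter circle, Step 2 selects a pattern $p$ with $S(p)\ge S(u)\ge S(q)$. The triangle inequality, (A) and $T\le t+\epsilon$ give

$$
\begin{aligned}
S(q)D(q,p)&\le S(q)D(q,u)+S(u)D(u,v)+S(p)D(p,v)\\
&\le(t+\epsilon)+2(T+\epsilon)\le3t+5\epsilon.\qquad\blacksquare
\end{aligned}
$$

**Proof of Lemma 2.** Let $z$ be a least significant node on the path between $a$ and $b$. Every node of this path is an ancestor of one of its ends, counting a node as its own ancestor. By symmetry, assume that $z$ is an ancestor of $a$.

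Sum (1) over the edges of the path. The first terms add up to at least $S(a)-S(z)$, by telescoping from $z$ to $a$. The second terms add up to at least $S(z)D(a,b)$, by the triangle inequality. Since $S(a)\ge S(z)$ and $D(a,b)\le1$,

$$d_\tau(a,b)\ge S(a)-S(z)+S(z)D(a,b)\ge S(a)D(a,b)\ge\delta(a,b).\qquad\blacksquare$$

**Proof of Lemma 3.** We use induction on $k$. For $k=1$ both sides are zero. For $k\ge2$, let $c=d_\tau(x_1,x_2)$. Cut $\tau$ at a midpoint of the path from $x_1$ to $x_2$, subdividing an edge if necessary. This splits $\tau$ into two subtrees $\tau_1\ni x_1$ and $\tau_2\ni x_2$ that share only the midpoint. (Other branches at the midpoint go to either side, and a subtree may be a single node.) Their lengths satisfy $W_1+W_2=W$ and $W_1,W_2\ge c/2$.

Assign $x_1$ to $\tau_1$, $x_2$ to $\tau_2$, and each later term to one subtree that contains it. We obtain two subsequences, starting with $x_1$ and $x_2$, of sizes $k_1+k_2=k$. For $j\ge3$, restricting the minimum to predecessors in the same subsequence can only increase it. By induction, the sum is therefore at most

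$$
\begin{aligned}
c+W_1\log k_1+W_2\log k_2
&=W\log k+c-W_1\log\frac{k}{k_1}-W_2\log\frac{k}{k_2}\\
&\le W\log k+c-\frac c2\log\frac{k^2}{k_1k_2}\\
&\le W\log k,
\end{aligned}
$$

because $k^2\ge4k_1k_2$. $\blacksquare$

**Proof of Theorem 1.** By Lemma 1, $\mathcal P^k$ contains a pattern of significance $s$. Take it as the root, and let $\tau$ be a tree attaining the minimum in (2), of length $W$. Then $G_{ms}(\mathcal P^k)=s+W$. All nodes of $\tau$ are $t$-centers, so (1) and (B) give $W\ge(k-1)t$.

List $\mathcal O^k$ as $q_1,\dots,q_k$ by nonincreasing significance, and let $x_j\in\mathcal P^k$ be the pattern that Lemma 1 gives for $q_j$. For $i<j$, each of $q_i,x_i,x_j$ is at least as significant as $q_j$. The triangle inequality and Lemmas 1 and 2 then give

$$
\begin{aligned}
S(q_j|q_i)=S(q_j)D(q_j,q_i)
&\le S(q_j)D(q_j,x_j)+\delta(x_j,x_i)+S(q_i)D(q_i,x_i)\\
&\le 6t+10\epsilon+d_\tau(x_i,x_j).
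\end{aligned}
$$

Attach each $q_j$ with $j\ge2$ to a predecessor $q_i$ that minimizes $S(q_j|q_i)$. This is a spanning tree on $\mathcal O^k$ rooted at $q_1$. By (2), Lemma 3 and $\epsilon=s/B$,

$$
\begin{aligned}
G_{ms}(\mathcal O^k)&\le s+(k-1)(6t+10\epsilon)+W\log k\\
&\le\Big(1+\frac{10k}{B}\Big)s+(6+\log k)W\\
&\le\Big(6+\frac{10k}{B}+\log k\Big)\,G_{ms}(\mathcal P^k).\qquad\blacksquare
\end{aligned}
$$
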